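# Approximating Square Smooth Clustering: A Threshold Where Genes Outnumber Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Square Smooth Clustering problem asks for a largest set of genes whose sum of squared deviations from the mean is below a threshold in each of $d$ conditions. Tan, Chua, Zhang and Zhu showed that it is NP-hard. We study how its approximability depends on the size OPT of the largest cluster, with $d$ part of the input. Let $\varepsilon,\gamma>0$ be fixed. (1) A randomized polynomial-time algorithm finds a cluster of at least $\mathrm{OPT}/(1+\varepsilon)-d$ genes. (2) Under the Unique Games Conjecture this is optimal: for every $\kappa\ge1$, it is NP-hard to exceed the ratio $1-1/\kappa$ by any constant on instances with $\mathrm{OPT}\ge\kappa d$. (3) On all instances, the ratio $\Omega(d^{-1/2-\gamma})$ is attainable in randomized polynomial time. The ratio $d^{-1/2+\gamma}$ is NP-hard to attain, even when $\mathrm{OPT}\ge d^{1-\gamma}$.

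**Key Words.** Microarray data analysis, Smooth clustering, Approximation scheme, Hardness of approximation, Multiplicative weights.

## 1. Introduction

A group of co-expressed genes should vary little under every condition of an experiment. A bound on the variation summed over all conditions does not ensure this, since it allows the group to be scattered under a few of them. The Square Smooth Clustering problem of [14] and [15] therefore bounds the sum of squared deviations separately in each condition.

Tan, Chua, Zhang and Zhu [14] proved this problem NP-hard by encoding a graph with one gene per vertex and one condition per edge. Combined with [17], their reduction rules out the ratio $d^{-1/2+\gamma}$, where $d$ is the number of conditions. The hard instances obtained in this way may have far more conditions than genes. In microarray data the opposite is usual. This suggests a question that does not seem to have been asked: *does the problem become tractable once the cluster has more genes than there are conditions?*

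We show that it becomes approximable at this point. For $\kappa>1$, any ratio below $1-1/\kappa$ is attainable in randomized polynomial time on instances with $\mathrm{OPT}\ge\kappa d$. Under the Unique Games Conjecture (UGC) [10], no larger ratio is attainable, and at $\kappa=1$ no constant ratio is. For unrestricted instances we give an algorithm that matches the exponent $1/2$. We also show that this exponent remains necessary when OPT is as large as $d^{1-\gamma}$. We know of no earlier approximation algorithm for the problem.

The closest algorithmic results concern a single constraint, summed over all conditions. There a largest cluster can be approximated with ratio $1/2$ [1], and the least variation of a cluster of prescribed size has an approximation scheme [12]. Such results rest on the fact that the mean of $O(1/\varepsilon)$ genes is a good center [9]. With $d$ separate constraints, the sampled center must be accurate in all conditions at once. A union bound then calls for about $\log d$ times as many genes, and enumerating these takes quasi-polynomial time.

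Our main algorithm does not estimate the center of an optimal cluster. It keeps weights on the genes and repeatedly picks a condition in which the weighted variance is too large. It then lowers the weights of outlying genes and tilts all weights in a random direction. The first operation is the filter of robust statistics [8], [16]. The second is a discrete form of Eldan's stochastic localization [5]. We show that together they make a power of the geometric mean of the optimal cluster's weights increase in expectation, wherever that cluster lies.

The same argument approximates, within $1+\varepsilon$, the largest eigenvalue of the covariance matrix of a $k$-point subset, provided that the output may be weighted. This task arises in learning from untrusted data [2]. The filtering guarantees known to us lose a factor depending on $n/k$, both for $k>n/2$ [16] and for smaller $k$ [4].

Section 2 defines the problem and proves the hardness results. Section 3 treats large clusters, and Section 4 treats clusters of arbitrary size.

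## 2. The Square Smooth Clustering Problem

### 2.1. Definitions

Let $A=(a_{ij})$ be a rational matrix whose $n$ rows are genes and whose $d$ columns are the conditions under study. For a nonempty gene set $I$, put

$$S_j(I)=\sum_{i\in I}\Big(a_{ij}-\frac1{|I|}\sum_{l\in I}a_{lj}\Big)^2 .$$

**Square Smooth Clustering** [14]

*Instance:* A matrix $A$ and a rational number $\theta>0$.

*Question:* Find a largest gene set $I$ with $S_j(I)\le\theta$ for all $j$.

A set satisfying these constraints is a *cluster*, and OPT denotes the largest size of a cluster. An algorithm has *ratio* $\rho$ if it returns a cluster of size at least $\rho\cdot\mathrm{OPT}$. Our randomized algorithms always return a cluster, and they meet the stated size bound with probability at least $2/3$. An NP-hard gap excludes deterministic polynomial-time algorithms unless P = NP, and randomized ones unless NP ⊆ BPP.

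For every real $z$ we have

$$S_j(I)=\sum_{i\in I}(a_{ij}-z)^2-\frac1{|I|}\Big(\sum_{i\in I}(a_{ij}-z)\Big)^2\le\sum_{i\in I}(a_{ij}-z)^2. \tag{1}$$

In particular, every nonempty subset of a cluster is a cluster.

### 2.2. Hardness Results

Both reductions use one condition per vertex, a device familiar from packing integer programs (see [3]). The subtracted term in (1) gives every set some extra room. We make this term negligible by taking many copies of the graph.

Write $\alpha(H)$ for the independence number of a graph $H$ with $M$ vertices. We use the following two known results, valid for every $\delta>0$.

- It is NP-hard to distinguish $\alpha(H)\ge M^{1-\delta}$ from $\alpha(H)\le M^{\delta}$ [17].
- It is NP-hard to distinguish $\alpha(H)\ge(1-1/\sqrt2-\delta)M$ from $\alpha(H)\le\delta M$. This is a consequence of the 2-to-2 Games Theorem [11].

**THEOREM 2.1.** *For every fixed $\gamma\in(0,1/4)$, it is NP-hard to distinguish*

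(i) *$\mathrm{OPT}\ge d^{1-\gamma}$ from $\mathrm{OPT}\le d^{1/2+\gamma}$;*

(ii) *$\mathrm{OPT}\ge d/4$ from $\mathrm{OPT}\le\gamma d$.*

**PROOF.** Given $H$, let $q=\lceil\sqrt M\,\rceil$ and let $G$ consist of $q^2$ disjoint copies of $H$. Take one gene and one condition for each vertex of $G$, so that $d=q^2M$. Set $\theta=1$ and

$$a_{uv}=\begin{cases}1,&u=v,\\ -1/q,&uv\text{ is an edge of }G,\\ 0,&\text{otherwise.}\end{cases}$$

**FACT.** $\mathrm{OPT}=q^2\alpha(H)$.

**PROOF.** Let $I$ be independent in $G$. Then $\sum_{u\in I}a_{uv}^2$ equals $1$ if $v\in I$, and is at most $M/q^2\le1$ otherwise. By (1), $I$ is a cluster. Hence $\mathrm{OPT}\ge q^2\alpha(H)\ge q^2$.

Now let $|I|=m>q^2$, and suppose that some $v\in I$ has $t\ge1$ neighbors in $I$. Then

$$S_v(I)=1+\frac{t}{q^2}-\frac{(q-t)^2}{q^2m}>1,$$

because $(q-t)^2\le\max\{q^2,t^2\}<tm$. So every cluster with more than $q^2$ genes is independent. □

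Thus $\mathrm{OPT}/d=\alpha(H)/M$, which gives (ii). For (i), note that $M^2\le d\le4M^2$. If $\alpha(H)\ge M^{1-\gamma}$, then $\mathrm{OPT}\ge d^{1-\gamma/2}$. If $\alpha(H)\le M^{\gamma}$, then $\mathrm{OPT}\le2d^{1/2+\gamma/2}$, which is at most $d^{1/2+\gamma}$ for large $d$. □

To move the constant $1/4$ up to $1$, we let several genes compete for each condition. For a directed acyclic graph $H$, let $\alpha_L(H)$ be the largest size of a vertex set that induces no directed path with more than $L$ vertices. We use the following consequence of Svensson's theorem on DAG Vertex Deletion [13]. Under the UGC, for every $\delta>0$ there is a constant $L$ such that it is NP-hard to distinguish $\alpha_L(H)\ge(1-\delta)M$ from $\alpha_L(H)\le\delta M$.

**THEOREM 2.2.** *Assume the UGC. For all fixed rational $\kappa\ge1$ and $\gamma\in(0,1/2)$, it is NP-hard to distinguish $\mathrm{OPT}\ge(\kappa-\gamma)d$ from $\mathrm{OPT}\le(\kappa-1+\gamma)d$.*

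**PROOF.** Take $H$ and $L$ as above, with $\delta=\gamma/2$. Put

$$Q=2M,\qquad \delta_\ell=Q^{\ell-L-1}\quad(1\le\ell\le L),\qquad C=2(ML)^2/\delta_1^2 .$$

The number $C$ is an integer that is polynomial in $M$. Let $G$ consist of $C$ disjoint copies of $H$. There is one condition for each vertex $v$ of $G$, so $d=CM$. There is one gene for each pair $(u,\ell)$, where $u$ is a vertex and $1\le\ell\le L$. Its entries are

$$a_{(u,\ell),v}=\begin{cases}1-\delta_\ell^2/4,&u=v,\\ \delta_\ell,&u\to v\text{ is an arc of }G,\\ 0,&\text{otherwise.}\end{cases}$$

Finally, add $Z=\lfloor(\kappa-1)d\rfloor$ genes whose entries are all zero, and set $\theta=1$.

**FACT.** $\mathrm{OPT}=Z+C\alpha_L(H)$.

**PROOF.** Let $U$ be a vertex set of $G$ that induces no path with more than $L$ vertices. For $v\in U$, let $\ell(v)$ be the number of vertices on a longest path in $G[U]$ ending at $v$. Take the genes $(v,\ell(v))$ for $v\in U$, together with all zero genes.

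In a condition $v\in U$ with $\ell(v)=\ell$, the squares of the chosen entries sum to at most

$$(1-\delta_\ell^2/4)^2+M\delta_\ell^2/Q^2\le1 .$$

In any other condition they sum to at most $M/Q^2\le1$. By (1) these genes form a cluster. Hence $\mathrm{OPT}\ge Z+C\alpha_L(H)\ge C$.

Conversely, let $I$ be a cluster with $|I|>C$. Each column has at most $ML$ nonzero entries, all in $[0,1]$. So (1) gives

$$\sum_{i\in I}a_{iv}^2<1+\frac{(ML)^2}{C}=1+\frac{\delta_1^2}2\qquad\text{for every }v. \tag{2}$$

The gene $(v,\ell)$ contributes at least $1-\delta_\ell^2/2\ge7/8$ to this sum. Therefore $I$ contains at most one gene for each vertex.

Suppose that $I$ contains $(u,\ell')$ and $(v,\ell)$, where $u\to v$ and $\ell'\ge\ell$. Then the sum in (2) is at least $1-\delta_\ell^2/2+\delta_\ell^2\ge1+\delta_1^2/2$, a contradiction. So the second index strictly increases along every arc between vertices used by $I$. These vertices induce no path with more than $L$ vertices, and $|I|\le Z+C\alpha_L(H)$. □

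By the fact, $\mathrm{OPT}/d$ differs from $\kappa-1+\alpha_L(H)/M$ by at most $1/d$. This proves the theorem. □

## 3. Approximating Large Clusters

### 3.1. Weighted Clusters

We first solve a fractional version of the problem. Let

$$\Delta_k=\Big\{w\in\mathbb R^n:\ 0\le w_i\le1/k,\ \sum_iw_i=1\Big\}.$$

This is the convex hull of the uniform distributions on $k$-element gene sets. For $w\in\Delta_k$, write

$$\mu_j(w)=\sum_iw_ia_{ij},\qquad \operatorname{Var}_j(w)=\sum_iw_i\big(a_{ij}-\mu_j(w)\big)^2 .$$

The variance is concave in $w$, so an upper bound on it is not a convex constraint. In running times, "poly" denotes a fixed polynomial in the input length and $1/\varepsilon$.

**THEOREM 3.1.** *Let $k$, $\sigma^2>0$ and $\varepsilon\in(0,1]$ be given, the last two rational. Suppose that some set $I^*$ of $k$ genes satisfies $S_j(I^*)\le k\sigma^2$ for all $j$. Then a randomized algorithm finds, with probability at least $2/3$ and in time $(n/k)^{4/\varepsilon}\cdot\mathrm{poly}$, a vector $w\in\Delta_k$ such that*

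$$\operatorname{Var}_j(w)\le(1+\varepsilon)\sigma^2\qquad\text{for all }j.$$

We first describe the algorithm. Any two genes $i,i'\in I^*$ satisfy

$$(a_{ij}-a_{i'j})^2=2S_j(\{i,i'\})\le2k\sigma^2 .$$

Try each gene $i_0$ as a member of $I^*$, and delete every gene $i$ with $(a_{ij}-a_{i_0j})^2>2k\sigma^2$ for some $j$. Skip $i_0$ if fewer than $k$ genes remain. For a correct choice of $i_0$, all of $I^*$ remains, and any two remaining entries of a column have squared difference at most $8k\sigma^2$. Put

$$\eta=\frac{\varepsilon}{400k},\qquad p_0=\frac{\eta^2}{32k},\qquad\beta=\frac4\varepsilon .$$

Choose a power of two $\tau$ with $p_0\le\tau^2\sigma^2\le4p_0$.

A *run* starts with $w$ uniform on the remaining genes and repeats the following round.

1. If $\operatorname{Var}_j(w)\le(1+\varepsilon)\sigma^2$ for all $j$, return $w$. Otherwise choose a condition $j$ that violates this bound.
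2. Put $h_i=\tau(a_{ij}-\mu_j(w))$ and $q=\sum_iw_ih_i^2$. Draw a uniformly random sign $\xi\in\{-1,1\}$ and put
$$y_i=\xi h_i-(h_i^2-q)/\varepsilon .$$
3. Obtain $u_i$ by rounding $w_i(1+y_i)$ down to $O(\log(1/\eta))$ significant bits, with relative error at most $\eta^3/2$.
4. Replace $w$ by $w'$, where $w_i'=\min\{1/k,\,tu_i\}$ and $t$ is chosen so that $\sum_iw_i'=1$.

We will see that $|y_i|\le1.01\eta$, so all weights stay positive and a suitable $t$ exists. Since $\sum_iw_iy_i=0$, we have $\sum_iu_i\le1$, and hence $t\ge1$.

Progress is measured by the geometric mean

$$\Phi(w)=\prod_{i\in I^*}(kw_i)^{1/k}.$$

It is at most $1$ on $\Delta_k$, and at least $k/n$ at the start of a run. Step 4 is the relative-entropy projection onto $\Delta_k$ (see [7]). The first lemma is a standard property of this projection.

**LEMMA 3.1.** $\Phi(w')\ge\Phi(u)$.

**PROOF.** Write $\ln(w_i'/u_i)=\ln t-g_i$. Then $g_i\ge0$, and $g_i>0$ only if $w_i'=1/k$. Hence $\frac1k\sum_{i\in I^*}g_i\le\sum_iw_i'g_i$. By Jensen's inequality,

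$$\ln\frac{\Phi(w')}{\Phi(u)}=\ln t-\frac1k\sum_{i\in I^*}g_i\ \ge\ \sum_iw_i'\ln\frac{w_i'}{u_i}\ \ge\ -\ln\sum_iu_i\ \ge\ 0 .\qquad\square$$

The next lemma is the main step. If the mean of $I^*$ is close to the current mean, then the quadratic term of $y_i$ favors $I^*$. If it is far away, then that term hurts $I^*$, but a high power of $\Phi$ gains more than this from the random sign.

**LEMMA 3.2.** *In every round that does not stop in Step 1,*

$$\mathbb E_\xi\,\Phi(w')^\beta\ge e^{p_0}\,\Phi(w)^\beta .$$

**PROOF.** Let $p=\tau^2\sigma^2$. Let $a$ and $b$ be the averages of $h_i$ and $h_i^2$ over $I^*$. Besides $\sum_iw_ih_i=0$, we use only the following facts:

$$|h_i|\le\eta,\qquad p\ge p_0,\qquad q>(1+\varepsilon)p,\qquad b\le a^2+p. \tag{3}$$

The first holds because $h_i^2\le8k\tau^2\sigma^2\le\eta^2$. The last holds because $b-a^2=\tau^2S_j(I^*)/k$.

Since $|h_i^2-q|\le\eta^2$ and $\eta/\varepsilon\le1/400$, we have

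$$|y_i|\le1.01\eta,\qquad y_i^2\le h_i^2+2.01\eta^3/\varepsilon .$$

For $|y|\le1/2$ we have $\ln(1+y)\ge y-y^2/2-|y|^3$. Allowing for the rounding in Step 3, we obtain

$$\ln\frac{u_i}{w_i}\ \ge\ y_i-\frac{h_i^2}2-\frac{3\eta^3}{\varepsilon}\ \ge\ y_i-\frac{h_i^2}2-\frac p4 .$$

The second inequality holds because $3\eta^3/\varepsilon=3\eta^2/(400k)\le p_0/4$.

Average this bound over $I^*$, and apply Lemma 3.1 and (3):

$$\begin{aligned}\ln\frac{\Phi(w')}{\Phi(w)}&\ge\xi a+\frac q\varepsilon-\Big(\frac1\varepsilon+\frac12\Big)b-\frac p4\\ &\ge\xi a+\frac p4-\Big(\frac1\varepsilon+\frac12\Big)a^2\\ &\ge\xi a+\frac p4-\frac{3\beta}8a^2 .\end{aligned}$$

Multiplying by $\beta$, exponentiating and averaging over $\xi$ gives

$$\frac{\mathbb E_\xi\,\Phi(w')^\beta}{\Phi(w)^\beta}\ \ge\ \cosh(\beta a)\,\exp\Big(\frac p\varepsilon-\frac38(\beta a)^2\Big).$$

Here $|\beta a|\le\beta\eta\le1$. For $|x|\le1$ we have $\ln\cosh x\ge x^2/2-x^4/12\ge3x^2/8$. So the right-hand side is at least $e^{p/\varepsilon}\ge e^{p_0}$. □

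**PROOF OF THEOREM 3.1.** Fix a correct $i_0$. Let $w^{(m)}$ be the vector after $m$ rounds, and let $T$ be the first $m$ for which $w^{(m)}$ passes the test in Step 1. By Lemma 3.2,

$$Y_m=e^{-p_0\min\{m,T\}}\,\Phi\big(w^{(\min\{m,T\})}\big)^\beta$$

is a submartingale. Since $\Phi\le1$, for every $N$ we have

$$(k/n)^\beta\le Y_0\le\mathbb E\,Y_N\le\Pr(T\le N)+e^{-p_0N}.$$

Take $N=\lceil(\beta n+1)/p_0\rceil$, which is polynomial in $n$ and $1/\varepsilon$. Then $e^{-p_0N}\le\frac12(k/n)^\beta$. So a run that is cut off after $N$ rounds succeeds with probability at least $\frac12(k/n)^\beta$. It suffices to make $O((n/k)^\beta)$ independent runs for each $i_0$.

It remains to bound the cost of a run. A weight falls by at most a factor of $2$ in a round, so the rounded numbers $u_i$ have polynomial length. The number $t$ is found exactly by sorting the $u_i$ and solving one linear equation. Hence each run takes polynomial time in the bit model. □

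The argument does not depend on the coordinate axes. Let $x_i$ be the $i$th row of $A$. Let $\mu(w)$ and $\operatorname{Cov}(w)$ be the mean and the covariance matrix of the rows under $w$.

**THEOREM 3.2.** *Let $k,\sigma^2,\varepsilon$ be given as in Theorem 3.1. Suppose that the uniform distribution on some set $I^*$ of $k$ rows has covariance matrix of spectral norm at most $\sigma^2$. Then, with the same time and probability, one can find $w\in\Delta_k$ with $\|\operatorname{Cov}(w)\|\le(1+\varepsilon)\sigma^2$.*

**PROOF.** Projecting on the direction $x_i-x_{i'}$ shows that $\|x_i-x_{i'}\|_2^2\le2k\sigma^2$ for $i,i'\in I^*$. Use this bound for the initial deletion.

In Step 1, test by symmetric Gaussian elimination whether $(1+\varepsilon)\sigma^2\,\mathrm{Id}-\operatorname{Cov}(w)$ is positive semidefinite. If it is not, the elimination gives a rational vector $g$ with

$$g^{\mathsf T}\operatorname{Cov}(w)\,g>(1+\varepsilon)\sigma^2\|g\|_2^2 .$$

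Scale $g$ by a power of two so that $p=\sigma^2\|g\|_2^2$ lies in $[p_0,4p_0]$. In Step 2, use $h_i=\langle g,x_i-\mu(w)\rangle$. Then (3) holds, and the rest of the proof is unchanged. □

### 3.2. The Approximation Threshold

**THEOREM 3.3.** *Given $k\le\mathrm{OPT}$ and a rational $\varepsilon\in(0,1]$, a randomized algorithm finds a cluster of size at least $k/(1+\varepsilon)-d$ in time $(n/k)^{4/\varepsilon}\cdot\mathrm{poly}$. Consequently, for fixed $\varepsilon$, a cluster of size at least $\mathrm{OPT}/(1+\varepsilon)-d$ can be found in randomized polynomial time.*

**PROOF.** There is a cluster of size exactly $k$. Apply Theorem 3.1 with $\sigma^2=\theta/k$ to obtain $w$. Consider the linear program

$$\max\sum_if_i\quad\text{subject to}\quad\sum_if_i\big(a_{ij}-\mu_j(w)\big)^2\le\theta\ \ (1\le j\le d),\qquad0\le f_i\le1 .$$

The vector $kw/(1+\varepsilon)$ is feasible and has value $k/(1+\varepsilon)$.

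We round as for the multidimensional knapsack problem [6]. An optimal vertex $f$ has at most $d$ non-integral coordinates. Hence $I=\{i:f_i=1\}$ has at least $k/(1+\varepsilon)-d$ elements, and it is a cluster by (1). If $I$ is empty or no $w$ is found, return a single gene. For the last assertion, try every $k$ and keep the largest cluster. □

**COROLLARY 3.1.** *Fix $\kappa\ge1$ and consider instances with $\mathrm{OPT}\ge\kappa d$. Every constant ratio below $1-1/\kappa$ is attainable in randomized polynomial time. Under the UGC, every constant ratio above $1-1/\kappa$ is NP-hard to attain.*

**PROOF.** Theorem 3.3 gives the ratio $1/(1+\varepsilon)-1/\kappa$.

For the converse, let $\rho>1-1/\kappa$. Choose a rational $\gamma\in(0,1/2)$ with $\rho\kappa>\kappa-1+3\gamma$, and a rational $\kappa'\in[\kappa+\gamma,\kappa+2\gamma]$. Apply Theorem 2.2 with $\kappa'$ and $\gamma$. In the first case $\mathrm{OPT}\ge\kappa d$, and an algorithm with ratio $\rho$ finds a cluster of more than $(\kappa-1+3\gamma)d$ genes. In the second case no such cluster exists. □

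## 4. Approximating Clusters of Any Size

When $\mathrm{OPT}\le d$, rounding a vertex of the linear program may lose every gene. The obstacle is a gene that uses almost the whole threshold of some condition. Here the subtracted term in (1) helps. In a set of at most $s$ genes, such a gene pulls the mean towards itself and frees about a $1/s$ fraction of the threshold. We combine this observation with the sorted alteration method of Chekuri, Quanrud and Torres [3].

**THEOREM 4.1.** *For every integer $r\ge1$, there is a randomized algorithm with ratio $\Omega(d^{-1/2-1/r})$ that runs in time $n^{O(r)}\cdot\mathrm{poly}$. The constant in the ratio is absolute.*

**PROOF.** We try every value $k$ of OPT and keep the largest cluster found. Let $I^*$ be an optimal cluster, with mean $c_j$ in condition $j$. If $k\ge4d$, then Theorem 3.3 with $\varepsilon=1$ gives at least $k/4$ genes. So assume that $k<4d$.

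We normalize $\theta=1$. This causes no difficulty with square roots, since the algorithm uses only medians and squared differences divided by $\theta$. Put

$$\lambda=\lceil2d^{1/(2r)}\rceil,\qquad D=\lceil\sqrt d\,\rceil,\qquad s=\frac{k}{16\lambda^2D}.$$

It suffices to find a cluster of size at least $s/4$. A single gene will do if $s<1$, so assume that $s\ge1$.

*Choosing a center.* Draw $2r-1$ genes independently and uniformly from $I^*$, and let $z_j$ be the median of their entries in condition $j$. By Chebyshev's inequality, one draw differs from $c_j$ by more than $\lambda/\sqrt k$ with probability at most $\lambda^{-2}$. The median does so only if at least $r$ draws do, which has probability at most

$$2^{2r-1}\lambda^{-2r}\le\frac1{2d}.$$

Hence some $(2r-1)$-tuple of genes gives $|z_j-c_j|\le\lambda/\sqrt k$ for all $j$. We try all tuples and analyze this one.

Put $y_{ij}=a_{ij}-z_j$. Since $k<4d$ and $\lambda\ge2$, we have $\lambda/\sqrt k\le1/(16s)$. Therefore

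$$\sum_{i\in I^*}y_{ij}^2\le1+\lambda^2\le2\lambda^2,\qquad y_{ij}^2\le\Big(1+\frac1{16s}\Big)^2\le1+\frac3{16s}\quad(i\in I^*).$$

Delete every gene with $y_{ij}^2>1+3/(16s)$ for some $j$. On the remaining genes, use linear programming to find $f$ with

$$0\le f_i\le1,\qquad\sum_if_i=k,\qquad\sum_if_iy_{ij}^2\le2\lambda^2\quad\text{for all }j.$$

The indicator vector of $I^*$ shows that such an $f$ exists.

*Sampling and alteration.* Select each gene $i$ independently with probability $\pi_i=sf_i/k$. Then

$$\sum_i\pi_i=s,\qquad\sum_i\pi_iy_{ij}^2\le\frac1{8D}. \tag{4}$$

For each $j$, order the genes by increasing $y_{ij}^2$, breaking ties by index. Let $L_{ij}$ be the sum of $y_{lj}^2$ over the selected genes $l$ that precede $i$ in this order. Reject a selected gene $i$ if, for some $j$,

$$L_{ij}>\frac1{16s}\quad\text{and}\quad L_{ij}+y_{ij}^2>1. \tag{5}$$

The other selected genes *survive*.

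**FACT 1.** *The expected number of survivors is at least $s/2$.*

**PROOF.** The variable $L_{ij}$ is independent of the selection of $i$. By (4), its mean is at most $1/(8D)$ and its variance is at most $y_{ij}^2/(8D)$.

If $y_{ij}^2\ge1/2$, then Markov's inequality bounds the probability of (5) by $2s/D$. If $y_{ij}^2<1/2$, then (5) requires $L_{ij}>1/2$. Chebyshev's inequality bounds the probability of this by $(8/3)^2y_{ij}^2/(8D)\le y_{ij}^2/D$. In both cases the probability is at most $4sy_{ij}^2/D$.

By (4), the expected number of rejected genes is therefore at most

$$\sum_j\sum_i\pi_i\,\frac{4sy_{ij}^2}{D}\le\frac{sd}{2D^2}\le\frac s2 .\qquad\square$$

**FACT 2.** *Every nonempty set $I$ of at most $s$ survivors is a cluster.*

**PROOF.** Fix $j$, and let $i$ be the last gene of $I$ in the order for $j$. Let $R$ and $U$ be the sums of $y_{lj}^2$ and of $y_{lj}$, respectively, over $l\in I\setminus\{i\}$. Then $R\le L_{ij}$. If $y_{ij}^2+R\le1$, then $S_j(I)\le1$ by (1).

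Otherwise, since $i$ survived, $R\le L_{ij}\le1/(16s)$. It follows that $y_{ij}^2>15/16$ and $|U|\le\sqrt{sR}\le1/4$. Hence $(y_{ij}+U)^2>1/2$. By (1),

$$S_j(I)=y_{ij}^2+R-\frac{(y_{ij}+U)^2}{|I|}\le1+\frac3{16s}+\frac1{16s}-\frac1{2s}<1 .\qquad\square$$

There are at most $n$ survivors. So Fact 1 implies that there are at least $s/4$ of them with probability at least $1/(4n)$. Repeat the sampling $O(n)$ times. Take the largest set of survivors obtained, and cut it down to $\lfloor s\rfloor$ genes if it is larger. By Fact 2 the result is a cluster, and with probability at least $2/3$ it has at least $s/4$ genes. The ratio is

$$\frac1{64\lambda^2D}=\Omega(d^{-1/2-1/r}).\qquad\square$$

**REMARK.** By Theorem 2.1(i), the exponent $1/2$ in Theorem 4.1 cannot be lowered unless NP ⊆ BPP. This remains true on instances with $\mathrm{OPT}\ge d^{1-\gamma}$, for any fixed $\gamma>0$.

## 5. Conclusion

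We have related the approximability of Square Smooth Clustering to the size of the cluster measured against the number of conditions. Assuming NP ⊄ BPP, the best randomized polynomial-time ratio has exponent $-1/2$ in $d$, even for clusters of size $d^{1-\gamma}$. For clusters of size at least $\kappa d$ with $\kappa\ge1$, the threshold ratio is $1-1/\kappa$, where the upper bound also assumes the UGC. Without the UGC, Theorems 2.1(ii) and 3.3 place the onset of constant ratios between $d/4$ and $d$.

Two questions remain. First, the random sign in Theorem 3.1 is drawn in every round, and we do not know a deterministic polynomial-time algorithm with the same guarantee. Second, taking $r$ of order $\log d$ in Theorem 4.1 gives the ratio $\Omega(d^{-1/2})$ in quasi-polynomial time. We do not know whether polynomial time suffices for this ratio.
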